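# Learning Optimal Meta Word Embeddings from Three Black-Box Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-embedding method receives pretrained source embeddings, but usually neither their corpora nor a model of their errors. Weighted concatenation works well in this setting. However, its existing justification needs an oracle, and does not say whether another method could do better. We determine the smallest pairwise inner-product loss attainable by *any* method, for independent sources with isotropic errors that do not mix the ideal directions. The ideal embedding may have any dimensionality that is sublinear in the vocabulary size. An ideal direction can be recovered exactly when the effective codimensions of the sources sum to more than one, and the optimal estimate is a singular vector of a dimension-weighted concatenation. Our main result is that three informative sources replace the oracle. A single *unsupervised* method recovers all ideal directions with accuracy arbitrarily close to optimal, without knowing the noise, the source algorithms or the ideal dimensionality. With two sources this is impossible.

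## 1 Introduction

Word embeddings trained on different corpora with different algorithms make different errors. Meta-embedding learning combines several such *source* embeddings into a more accurate one [Yin and Schütze, 2016]. It is attractive because it needs only the published vectors. For the same reason it is hard to analyse, since the sources must be treated as black boxes.

Concatenation is a surprisingly strong baseline. Bollegala [2022] explained this by bounding the Pairwise Inner Product (PIP) loss between a weighted concatenation and an ideal embedding, and chose the weights that minimise the bound. That analysis leaves two questions open. First, it compares concatenations only with one another, so the best achievable loss is unknown. Second, its weights depend on the spectrum of the ideal embedding, which is estimated by splitting a training corpus under a Gaussian noise model. A user of pretrained vectors has neither the corpus nor the model.

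**Contributions:** We answer both questions for large vocabularies, under two structural assumptions on the sources.

- We find the optimal dimension weights. They depend on where each source places the signal, and not on its singular values (Theorem 1).
- We show that no method, linear or not, does better. This holds in the minimax sense for black-box sources (Theorem 2). It also holds in the Bayes sense for truncated factorisations of matrices with Gaussian or correlated non-Gaussian noise (Theorem 3).
- We construct one method that attains this limit for all such sources at once, provided that three of them are informative (Theorem 4). It handles a growing number of directions of different quality, and its output has no more dimensions than the ideal embedding.

## 2 Related Work

Meta-embeddings have been learnt by projection, by concatenation followed by SVD [Yin and Schütze, 2016], and by averaging [Coates and Bollegala, 2018]. The PIP loss and the signal-plus-noise view of embeddings are due to Yin and Shen [2018].

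Concatenation followed by SVD is also the distributed PCA estimator of Fan et al. [2019]. The closest work is by Baharav et al. [2025]. They find the best weights for this estimator when the rank is fixed, the noise entries are i.i.d., and each source supplies only its leading singular vectors. Their estimator needs some source to lie above its own detection threshold. Yang et al. [2026] and Du et al. [2026] find sharp thresholds for fully observed Gaussian views with correlated rank-one signals, the latter with a parameter-free method for two views. For a single matrix with rotationally invariant noise, see Dudeja et al. [2024] and Barbier et al. [2025], whose preprocessing function reappears in Appendix C.

In contrast, our method needs no noise model and allows growing rank. We do not cover the misaligned signals or the non-Gaussian i.i.d. noise treated in some of these papers.

Several of our ingredients are known. Our limit object is the conditionally free product of Bożejko et al. [1996]. Cébron and Gilliers [2022] showed that it describes unitary rotations fixing one vector, and Lemma 3 is a growing-rank version of their result. The inequality in Lemma 2 follows the idea of Lehner [1999]. The matrix (4) has the form of the committee rule of Tresp [2000], and (2) resembles expectation consistent inference [Opper and Winther, 2005]. Recovering accuracies from three conditionally independent views is classical; see Lu and Foster [2012] and Fu et al. [2020]. Here no single dimension of any source need be correlated with the signal, so the three views must first be constructed.

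## 3 Optimal Meta-Embedding by Concatenation

Consider $N\ge2$ sources $E_j\in\mathbb R^{n\times k_j}$ on a vocabulary of $n$ words. The ideal embedding is $E=U\Lambda^\alpha$, where $\Lambda=\mathrm{diag}(\lambda_a)$ and $U$ has orthonormal columns $u_1,\dots,u_d$, called the *ideal directions*. Write
$$G=\mathrm{PIP}(E)=EE^\top=\sum_a w_au_au_a^\top,\qquad w_a=\lambda_a^{2\alpha}.$$
A *method* is any, possibly randomised, function $\hat E$ of the sources. Its *risk* is $d^{-1}\mathbb E\|\mathrm{PIP}(\hat E)-G\|_F^2$.

We let $n\to\infty$ with $N$ fixed, $1\le d=o(n)$, and $w_a\le\bar w$ for a constant $\bar w$. The relation $X\approx X'$ means that $\|X-X'\|\to0$ in probability, in operator norm.

### 3.1 Two Assumptions

Let $V_j$ be an orthonormal eigenbasis of $\mathrm{PIP}(E_j)$, in decreasing order of eigenvalue. Inside each eigenspace, including the kernel, choose the basis uniformly at random. Fix $L\ge2$, let $n$ run through multiples of $L$, and cut $V_j$ into $L$ consecutive *bands* of equal size. Let $P_{jl}$ project onto band $l$. For $f\in\mathbb R^L$ put
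$$\mu(f)=\frac1L\sum_lf_l,\qquad f[j]=\sum_lf_lP_{jl}.$$
Operations on such vectors are entrywise. Fix $\delta>0$.

**Assumption 1 (isotropic errors).** Given $U$, the sources are independent. The law of $\mathrm{PIP}(E_j)$ is invariant under conjugation by orthogonal matrices that fix every $u_a$.

**Assumption 2 (no mixing).** There are deterministic $\rho_j^a\in[\delta,\infty)^L$ with $\mu(\rho_j^a)=1$, which may depend on $n$, such that
$$L\,U^\top P_{jl}U\approx\mathrm{diag}(\rho^1_{jl},\dots,\rho^d_{jl}).\tag{1}$$

Thus $\rho^a_{jl}$ is the energy of $u_a$ in band $l$ of source $j$, relative to chance. We call $t_a=(\rho_1^a,\dots,\rho_N^a)$ the *profile* of $u_a$. Different directions may have different profiles.

Let $\Delta$ be the compact set of all profiles. Source $j$ is *informative* for a profile if $\rho_j\not\equiv1$. Let $\Delta_m$ consist of the profiles for which at least $m$ sources have $\mu(|\rho_j-1|)\ge\delta$.

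### 3.2 Profile-weighted Concatenation

Given a profile $t$ and $s>0$, define $\tau_j(s)>0$ and $e(s)$ by
$$\mu\!\left(\frac{\rho_j}{1+\tau_j\rho_j}\right)=\frac1{1+s},\qquad e(s)=(N-1)s-\sum_j\tau_j(s).\tag{2}$$
By Lemma 1, $e$ has at most one positive root. Call it $s^*$, with $s^*=0$ if there is none, and put $q(t)=s^*/(1+s^*)$. The same lemma gives
$$q(t)>0\iff\sum_{j=1}^N\left(1-\frac1{\mu(\rho_j^2)}\right)>1.\tag{3}$$

We call the $j$-th summand the *effective codimension* of source $j$. If a source confined $u_a$ to a subspace of relative codimension $c$, and said nothing more, the summand would be $c$. Condition (3) therefore extends the usual dimension count for intersecting subspaces.

Put $h_j=1/\rho_j$. Give each column of $V_j$ in band $l$ the weight
$$c_{jl}=\Big(\max_{l'}h_{jl'}-h_{jl}\Big)^{1/2},$$
and concatenate. Up to the scale of the columns, this is a dimension-weighted concatenation of the sources, padded to full bases. If the bands lying wholly in the padding carry the least signal, their weight is zero. The PIP matrix of the concatenation is a multiple of the identity minus
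$$A=\sum_jh_j[j]-(N-1)I.\tag{4}$$

**Theorem 1.** *Under Assumptions 1 and 2, suppose that all directions have the same fixed profile $t$, with $q(t)>0$. Let $\hat U$ hold the $d$ leading left singular vectors of this concatenation. Then $U^\top\hat U\hat U^\top U\approx q(t)I$.*

*Proof.* See Appendix A.

If all $w_a=w$, the embedding $\sqrt{wq}\,\hat U$ therefore has limiting risk $w^2(1-q^2)$.

### 3.3 The Limit of Meta-Embedding

For general profiles, write $q_a=q(t_a)$ and
$$R^*=\frac1d\sum_aw_a^2(1-q_a^2).$$

**Theorem 2.** *For any profiles $t_a\in\Delta_2$ there are sources with these profiles, satisfying Assumptions 1 and 2, on which every method has risk at least $R^*-o(1)$ when $U$ is uniformly distributed.*

The bound also holds for ordinary sources. In the *factorisation model*, source $j$ is computed from
$$Y_j=U\Lambda_jU^\top+Z_j.$$
Here $\Lambda_j$ is diagonal with entries in a fixed interval $[0,\bar\lambda]$. The $Z_j$ are symmetric and independent of each other and of $U$. They have densities proportional to $\exp(-\frac n2\mathrm{tr}\,\Phi_j(Z))$, where $\Phi_j$ is a convex polynomial of degree at least two. Gaussian noise corresponds to $\Phi_j(y)=y^2/2\sigma^2$.

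The source consists of the eigenvectors for the $k_j$ largest eigenvalues, with random signs, scaled by a positive, strictly increasing function of the eigenvalues. We assume $k_j\ge d$ and $k_j/n\to\kappa_j\in[0,1]$.

**Theorem 3.** *In the factorisation model there is $\delta_0>0$ such that Assumptions 1 and 2 hold for all $L$ and all $\delta\le\delta_0$. Fix such a $\delta$ and $\varepsilon>0$, and let $L$ be large enough. If $U$ is uniform and all profiles lie in $\Delta_2$, then every method has risk at least $R^*-\varepsilon-o(1)$, even if it knows all model parameters.*

*Proofs.* See Appendices B and C.

Source $j$ counts towards $\Delta_m$, with $\delta$ independent of large $L$, whenever $\kappa_j>0$ and its eigenvalue for the direction is bounded away from zero (Appendix C).

### 3.4 Estimation without an Oracle

Theorem 1 needs the profile, which is defined through the unknown $U$. Moreover, different directions need different weights. Our main result removes both difficulties.

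**Theorem 4.** *Fix $N\ge3$, $L$, $\delta$ and $\varepsilon>0$. Let $\omega:\Delta\to[0,\infty)$ be continuous and vanish on profiles with fewer than three informative sources. There is a method, depending only on $N,L,\delta,\varepsilon,\omega$, with the following properties for all sources satisfying Assumptions 1 and 2. Its output has at most $d$ dimensions with probability tending to one. Its risk is within $\varepsilon+o(1)$ of*
$$R^*+\frac1d\sum_aq_a^2\big(w_a-\omega(t_a)\big)^2.$$

*The method evaluates one fixed noncommutative polynomial in the $P_{jl}$ and keeps its eigenpairs above a fixed threshold.*

*Proof.* See Appendix D.

The idea is that a concatenation can measure its own accuracy. For a trial set of weights, an isolated singular vector splits into $N$ computable pieces, one per source. These pieces are correlated only through the ideal direction. Their inner products therefore reveal the overlap with that direction, and then its whole profile. The method tries finitely many weightings, and keeps from each the vectors whose revealed profile matches the weights.

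The function $\omega$ only sets the scale of each recovered direction. Some information on scale is unavoidable, because the law of black-box sources need not depend on $\Lambda$.

**Corollary 1.** *Under Assumptions 1 and 2, suppose that all profiles lie in $\Delta_3$.*

*(i) For $\alpha=0$, one method has risk at most $R^*+\varepsilon+o(1)$ on all such sources.*

*(ii) Fix $\alpha>0$ and $L\ge3$. Suppose that source 1 follows the factorisation model with $\Lambda_1=\Lambda$, $\kappa_1>1/L$, a known scaling function, and Gaussian noise of unknown level $\sigma$. Then one method has risk at most $R^*+\varepsilon\sigma^{4\alpha}+o(1)$, whatever the other sources are.*

By Theorems 2 and 3, these methods are within an arbitrarily small error of the minimax risk and, for large $L$, of the Bayes risk in the factorisation model.

## 4 Examples

### 4.1 Effect of the Number of Sources

Take $L=2$ and $\rho_j=(1+b,1-b)$ for all $j$. Then (3) reads $(N-1)b^2>1$, and above this threshold
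$$s^*=\frac N{N-1}\cdot\frac{(N-1)b^2-1}{1-b^2}.$$
For $b=0.9$, each source places 95% of the signal in half of the space. Two such sources give $q=0$, whereas three give $q$ of about $0.83$.

A third source is needed for unsupervised optimality even when two sources are individually accurate.

**Proposition 1.** *Let $d=1$, $N=2$, $w_1=1$, and let $u$ be uniform. Let $E_j=b_ju+(1-b_j^2)^{1/2}\gamma_j$, with independent uniform unit vectors $\gamma_j\perp u$ and distinct $b_1,b_2\in(0,1)$. Every method exceeds the Bayes risk by a positive constant, for large $n$, under at least one of the parameter pairs $(b_1,b_2)$ and $(b_2,b_1)$.*

*Proof.* See Appendix E.

### 4.2 Comparisons against Prior Work

Suppose that each source is one vector with overlap $b_j\in(0,1)$, and put $s_j=b_j^2/(1-b_j^2)$. As $L\to\infty$, (2) gives $\tau_j(s)\to(s-s_j)_+$, so $s^*\to\sum_js_j$. This is the accuracy of the optimally weighted estimator of Baharav et al. [2025].

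At the other extreme, take untruncated factorisation sources in which a direction of strength $\lambda$ lies strictly below every individual detection threshold. Let $\pi_j$ be the limiting spectral law of $Z_j$, with Cauchy transform $S_j$. By Appendix C, as $L\to\infty$ condition (3) becomes
$$\sum_j\left[1-\left(\int|1-\lambda S_j(y+i0)|^{-4}\,\pi_j(dy)\right)^{-1}\right]>1.$$
For Gaussian noise this reduces to the familiar $\sum_j\lambda^2/\sigma_j^2>1$.

## 5 Conclusion

We found the optimal PIP risk of meta-embedding, showed that singular vectors of dimension-weighted concatenations attain it, and showed that three sources suffice to attain it without an oracle. The results are asymptotic, and we give no bound on the degree of the polynomial in Theorem 4. Sources that share a corpus, that mix ideal directions, or whose errors depend on word frequency remain open.

## 6 Ethical Considerations

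This work is theoretical and uses no data. The method treats whatever three independent sources share as signal. This includes a shared social bias, even one too weak to be visible in any single source.

# Appendix

## A Proof of Theorem 1

We first prove four lemmas, which are used throughout. For a given $s$, write $g=1/(1+s)$ and $f_j=1/(h_j+\tau_j)$, so that $\mu(f_j)=g$. Write $\nu_j(f)=\mu(\rho_jf)$.

**Lemma 1.** *The function $e$ is positive on $(0,s^*)$ and negative on $(s^*,\infty)$, and $e'(s)<0$ whenever $e(s)\le0$. Condition (3) holds, and $q$ is continuous on $\Delta$. For each $\varepsilon>0$ there is $\eta>0$, depending only on $\varepsilon,\delta,N$, such that $e(s^*+\varepsilon)\le-\eta$ on $\Delta_2$.*

*Proof.* Jensen's inequality gives $\tau_j\le s$, strictly for an informative source. Since $h_j\le1/\delta$, we have $\tau_j\ge s-1/\delta$, and so $e(s)\le N/\delta-s$.

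Differentiating (2) gives $\tau_j'=g^2/\mu(f_j^2)$. Using $sg^2=g-g^2$ and $g=\mu((h_j+\tau_j)f_j^2)$, we get
$$s\tau_j'-\tau_j=\frac{\mathrm{Var}_{\nu_j}(h_jf_j)}{\mu(f_j^2)}\ \ge\ \left(\frac{\tau_j}{\tau_j+1/\delta}\right)^4\mu(|\rho_j-1|)^2.\tag{5}$$
For the inequality, note that $h\mapsto h/(h+\tau_j)$ has slope at least $\tau_j/(\tau_j+1/\delta)^2$ on $[0,1/\delta]$, that $\mathrm{Var}_{\nu_j}(h_j)\ge\nu_j(|h_j-1|)^2=\mu(|\rho_j-1|)^2$, and that $f_j\le1/\tau_j$.

If no source is informative, then $e(s)=-s$. Otherwise $(e/s)'=-s^{-2}\sum_j(s\tau_j'-\tau_j)<0$. As $s\to0$, $e/s$ tends to $N-1-\sum_j1/\mu(\rho_j^2)$. This proves the sign claims and (3). Continuity of $q$ follows because $e$ is jointly continuous in $s$ and $t$.

For $s\in[s^*+\varepsilon/2,s^*+\varepsilon]$ we have $\sum_j(s-\tau_j)\le s$, so at most one $j$ has $\tau_j<s/2$. On $\Delta_2$, some source therefore has both $\tau_j\ge\varepsilon/4$ and $\mu(|\rho_j-1|)\ge\delta$. Since $s\le N/\delta+\varepsilon$, (5) bounds $(e/s)'$ by a negative constant on this interval. Integrating gives the last claim. ∎

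**The limit model.** Let $\mathcal A$ be the real algebra of noncommutative polynomials in symbols $P_{jl}$. Complete it in the supremum norm over all substitutions of $N$ orthogonal decompositions of a real Hilbert space. It then contains all continuous functions of its symmetric elements. For $x\in\mathcal A$, let $x_n$ be its value on the sources.

Fix a profile $t$. Let $\mathcal M\subset L^2(\mu)$ and $\mathcal N_j\subset L^2(\nu_j)$ be the subspaces of mean-zero functions. Define
$$\mathcal F_j=\bigoplus_{m\ge1}\ \bigoplus_{j=j_1\ne j_2\ne\cdots\ne j_m}\mathcal M^{\otimes(m-1)}\otimes\mathcal N_{j_m},\qquad\mathcal K_j=\bigoplus_{i\ne j}\mathcal F_i,$$
where consecutive indices differ. Let $\mathcal H_t=\mathbb R\Omega\oplus\bigoplus_j\mathcal F_j$, with $\Omega$ a unit vector.

Since $\mathcal F_j=\mathcal N_j\oplus(\mathcal M\otimes\mathcal K_j)$, we have
$$\mathcal H_t\cong L^2(\nu_j)\oplus\big(L^2(\mu)\otimes\mathcal K_j\big).$$
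Here $\Omega$ is the constant function in $L^2(\nu_j)$, and $\mathcal K_j$ is $1\otimes\mathcal K_j$. Let $f[j]$ act by multiplication by $f$ on both $L^2$ spaces. This defines the value $x_t$ of each $x\in\mathcal A$.

If $Q_j$ projects onto $\mathbb R\Omega\oplus\mathcal K_j$, then
$$Q_jf[j]Q_j=\nu_j(f)\,\Omega\Omega^\top+\mu(f)\,(Q_j-\Omega\Omega^\top).\tag{6}$$
If $\mu(f)=0$, then $f[j]$ maps $\mathcal K_j$ into $\mathcal F_j$, and maps $\Omega$ into $\nu_j(f)\Omega+\mathcal F_j$. Hence $\varphi_t(x)=\langle\Omega,x_t\Omega\rangle$ satisfies
$$\varphi_t\big(f^1[j_1]\cdots f^m[j_m]\big)=\prod_i\nu_{j_i}(f^i)\tag{7}$$
whenever all $\mu(f^i)=0$ and consecutive indices differ. These words and the identity span the polynomials, so $\varphi_t(x)$ is continuous in $t$ for every $x\in\mathcal A$.

In the next lemma the weights need not match the true profile.

**Lemma 2.** *Compute $A,h_j,\tau_j,f_j,e$ from a profile $t_0$, and let $A$ act on $\mathcal H_t$. With $\nu_j$ taken from $t$, put $m_j=\nu_j(f_j)$ and $\theta=\sum_j1/m_j-(N-1)/g$.*

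*(a) For every $s>0$, $A-e(s)\succeq\theta\,\Omega\Omega^\top$.*

*(b) If $e'(s)<0$, there is $v=\Omega+\sum_jv_j$, with $v_j\in\mathcal F_j$, such that*
$$(h_j[j]+\tau_j)v=\frac\Omega{m_j}+\frac1g\sum_{i\ne j}v_i,\qquad(A-e(s))v=\theta\,\Omega.\tag{8}$$

*(c) If $t=t_0$, then $A\succeq0$, and $\langle\Omega,\eta(A+\eta)^{-1}\Omega\rangle=s/(1+s)$ for $s>s^*$ and $\eta=-e(s)$. If also $q(t)>0$, then $\ker A$ is spanned by a unit vector $\xi_t$ with $\langle\xi_t,\Omega\rangle=\sqrt{q(t)}$.*

*Proof.* (a) Let $X$ be positive and invertible and let $Q$ be a projection. Then $X\succeq(QX^{-1}Q)^+$, because $X^{-1/2}(QX^{-1}Q)^+X^{-1/2}$ is a projection. With (6), this gives
$$h_j[j]+\tau_j\succeq m_j^{-1}\Omega\Omega^\top+g^{-1}(Q_j-\Omega\Omega^\top).$$
Sum over $j$, using $\sum_j(Q_j-\Omega\Omega^\top)=(N-1)(I-\Omega\Omega^\top)$.

(b) We solve
$$v_j=(f_j/m_j-1)[j]\,\Omega+(f_j/g-1)[j]\sum_{i\ne j}v_i.$$
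Both terms lie in $\mathcal F_j$. The second operator multiplies squared norms on $\mathcal K_j$ by $\mu(f_j^2)/g^2-1=1/\tau_j'-1$. In the squared norm $\sum_j\tau_j'\|v_j\|^2$, the linear part of the right side has size
$$\sum_j(1-\tau_j')\sum_{i\ne j}\|v_i\|^2=\sum_i(\tau_i'+e')\|v_i\|^2.$$
It is therefore a strict contraction, and a solution exists. The equation says that $v=f_j[j]\big(\Omega/m_j+g^{-1}\sum_{i\ne j}v_i\big)$, which is the first identity in (8). Summing over $j$ gives the second.

(c) Now $m_j=(1-g)/\tau_j$, so $\theta=-e(s)/(1-g)$. This is positive for $s>s^*$, and letting $s\downarrow s^*$ in (a) gives $A\succeq0$. The resolvent formula follows from (8). Letting $s\downarrow s^*$ in it shows that the projection of $\Omega$ onto $\ker A$ has squared norm $q(t)$. If $q(t)>0$, then (a) with $s=s^*/2$ shows that $\ker A\cap\Omega^\perp=\{0\}$. ∎

We use the following standard consequence of concentration on the sphere and a net of size $e^{O(d)}$.

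**(F)** If $X$ is a uniform orthonormal $d$-frame in a subspace of dimension proportional to $n$, and $C$ is bounded, symmetric and deterministic, then $X^\top CX\approx cI$. Here $c$ is the normalised trace of the compression of $C$ to that subspace.

**Lemma 3.** *For every $x\in\mathcal A$, $U^\top x_nU\approx\mathrm{diag}_a\,\varphi_{t_a}(x)$.*

*Proof.* It suffices to treat the words in (7). By Assumption 1, we may conjugate source $j$ by an independent Haar rotation $O_j$ of $U^\perp$, and condition on the original sources. Insert $I=UU^\top+(I-UU^\top)$ between consecutive letters. By (1), the term using $UU^\top$ throughout gives the claimed matrix. Every other term contains a factor
$$B^\top O_{i_1}^\top(O_{i_2}C_2O_{i_2}^\top)\cdots(O_{i_{p-1}}C_{p-1}O_{i_{p-1}}^\top)O_{i_p}B',\qquad p\ge2.$$
Here consecutive indices differ, $B$ and $B'$ are bounded with $d$ columns, and each $C_k$ is bounded with trace $O(d)$.

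Evaluate this factor from the right. At each step, reveal $O_j^{\pm1}$ only on a $d$-frame whose span contains its input. We claim that each input is orthogonal, up to $o(1)$, to all frames previously revealed for that rotation. This is trivial at the first step.

Given the claim at one step, discard the $o(1)$ part of the input. Conditionally on the past, the output frame $X$ is then uniform in a subspace of codimension $O(d)$. By (F), both $X$ and $C_kX$ are asymptotically orthogonal to $B$ and to all earlier frames, and $X^\top C_kX\approx0$. The next step applies either a different rotation to $X$, or the same rotation to $C_kX$, so the claim persists. At the last step, orthogonality to $B$ shows that the factor is $\approx0$. ∎

**Lemma 4.** *Fix $t_0$, $s>0$ and $\varepsilon>0$. For large $n$, with probability at least $1-e^{-cn}$, the compression of $A_n$ to $U^\perp$ is at least $e(s)-\varepsilon$.*

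*Proof.* By interlacing and Assumption 1, the compression of $h_j[j]$ dominates $O_jD_jO_j^\top$. Here the $O_j$ are independent Haar matrices, and the deterministic diagonal matrix $D_j$ lists the $n-d$ smallest eigenvalues of $h_j[j]$ in increasing order.

As in Collins and Male [2014], take independent GOE matrices $W_j$ with ordered eigenbases $O_j$. Let $\psi_j$ be the nondecreasing step function that maps the semicircle law to the law of $h_j$ under $\mu$. Let $\phi_j(y)$ be the average of $\psi_j$ over $[y-2\iota,y-\iota]$, for small $\iota>0$. Then $\phi_j$ is continuous and positive. By the semicircle law, $O_jD_jO_j^\top\succeq\phi_j(W_j)$ with probability tending to one.

Schultz [2005] proved that the norm of any polynomial in independent GOE matrices converges to its norm in free semicircular variables $\mathsf w_j$. By polynomial approximation, the least eigenvalue of $\sum_j\phi_j(W_j)$ converges to the bottom of the spectrum of $\sum_j\phi_j(\mathsf w_j)$.

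The $\mathsf w_j$ act on the space constructed above, with $\mu$ and all $\nu_j$ replaced by the semicircle law. The proof of Lemma 2(a) gives $\phi_j(\mathsf w_j)+\tau_j\succeq Q_j/(g+O(\iota))$, and $\sum_jQ_j\succeq(N-1)I$. For small $\iota$, the least eigenvalue of $\sum_jO_jD_jO_j^\top-(N-1)I$ therefore exceeds $e(s)-\varepsilon/2$ with probability tending to one. It is a Lipschitz function of the $O_j$, which may be taken in $SO(n-d)$. Concentration of Haar measure gives the exponential bound. ∎

*Proof of Theorem 1.* Put $\gamma=e(s^*/2)/3$. By Lemma 4, with high probability $A_n$ has at most $d$ eigenvalues below $2\gamma$. By Lemma 2, the spectrum of $A$ on $\mathcal H_t$ below $3\gamma$ is $\{0\}$.

Let $\chi$ be continuous, with $\chi(0)=1$ and support in $[-\gamma,\gamma]$. Lemma 3 gives $U^\top\chi(A_n)U\approx qI$, so $\chi(A_n)$ has rank at least $d$. The support can be taken arbitrarily small. Hence the $d$ smallest eigenvalues of $A_n$ tend to zero, and $\chi(A_n)\approx\hat U\hat U^\top$. ∎

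## B Proof of Theorem 2

We first prove a general lower bound. Let $U$ be uniform. Suppose that source $j$ is computed from latent data $Y_j$, and that given $U$ the $Y_j$ are independent, with positive densities $p_j(Y_j\mid U)$ that are smooth in $U$. Suppose that the score $\ell_{ja}=n^{-1}\nabla_{u_a}\log p_j$ is integrable. Let $\mathcal D$ denote the sources and their bands, and put $h_j^a=1/\rho_j^a$.

**Lemma 5.** *For every $\varepsilon>0$ there is $\varepsilon'>0$, depending only on $\varepsilon,\delta,N,\bar w$, with the following property. Suppose that Assumptions 1 and 2 hold with profiles in $\Delta_2$, and that*
$$\max_{j,a}\ \mathbb E\,\big\|(I-UU^\top)\big(\mathbb E[\ell_{ja}\mid\mathcal D,U]+h_j^a[j]u_a\big)\big\|\le\varepsilon'+o(1).\tag{9}$$
*Then every method has risk at least $R^*-\varepsilon-o(1)$.*

*Proof.* Let $A_a$ be the matrix (4) for the profile $t_a$. Let $B$ be a matrix function of $\mathcal D$ with $\|B\|\le K$ and nuclear norm $O(d)$.

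Condition on the latent data, on $\mathcal D$ and on the other columns of $U$. Then $u_a$ has density proportional to $\prod_jp_j$ on the unit sphere of a space of dimension $n-d+1$. The tangent field $F=(I-UU^\top)Bu_a$ has divergence $O(d)-(n-d+1)u_a^\top Bu_a$. Integration by parts gives
$$\mathbb E[u_a^\top Bu_a]=\sum_j\mathbb E\langle\ell_{ja},F\rangle+o(1).$$
By (1), $(I-UU^\top)h_j^a[j]u_a\approx h_j^a[j]u_a-u_a$. Since $F$ is a function of $(\mathcal D,U)$, (9) yields, uniformly in $a$,
$$|\mathbb E\langle A_au_a,Bu_a\rangle|\le NK\varepsilon'+o(1).\tag{10}$$

Take $\eta$ from Lemma 1. Choose a polynomial $p$ with $p(0)=1$ and $p(x)^2\le\eta/(x+\eta)+\varepsilon$ on $[0,N/\delta]$. It does not depend on $L$. Put $z_a=p(A_a)u_a$.

Each $p(A_a)$ is a combination, with bounded coefficients, of the same finitely many words. By Lemma 3, the Gram matrix of the $z_a$ is therefore $\approx$ a diagonal matrix. By Lemmas 1 and 2(c), the $a$-th entry of that matrix is at most $q_a+2\varepsilon$.

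Let $\hat G=\mathbb E[G\mid\mathcal D]$, so that $0\preceq\hat G\preceq\bar wI$ and $\mathrm{tr}\,\hat G\le\bar wd$. Let $p_1(x)=(1-p(x))/x$, and apply (10) with $B=p_1(A_a)\hat G(I+p(A_a))$. The spectrum of $A_a$ lies in $[-N,N/\delta]$, so $K$ does not depend on $L$. Moreover,
$$\langle A_au_a,Bu_a\rangle=u_a^\top\hat Gu_a-z_a^\top\hat Gz_a.$$
Consequently,
$$\mathbb E\|\hat G\|_F^2=\sum_aw_a\mathbb E[u_a^\top\hat Gu_a]\le\mathbb E\Big\langle\hat G,\sum_aw_az_az_a^\top\Big\rangle+\bar wNK\varepsilon'd+o(d).$$
Using $2\langle X,X'\rangle\le\|X\|_F^2+\|X'\|_F^2$, we obtain
$$\mathbb E\|\hat G\|_F^2\le\sum_aw_a^2(q_a+2\varepsilon)^2+2\bar wNK\varepsilon'd+o(d).$$
Every method has risk at least $d^{-1}(\sum_aw_a^2-\mathbb E\|\hat G\|_F^2)$. Rescale $\varepsilon$, and then take $\varepsilon'$ small. ∎

*Proof of Theorem 2.* Construct each source independently as follows. Let $D_a$ be the $n\times n$ diagonal matrix equal to $h^a_{jl}$ on the $l$-th block of $n/L$ coordinates. Let $X$ have independent columns $x_a\sim\mathcal N(0,(nD_a)^{-1})$, and put $\Sigma=(X^\top X)^{1/2}$. Draw an orthogonal matrix $V$ uniformly subject to $V^\top U=X\Sigma^{-1}$. Output $E_j=V\,\mathrm{diag}(n,\dots,1)$.

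Assumption 1 is clear. Since $d=o(n)$, the Gram matrix of the $l$-th block of $X$ is $\approx\mathrm{diag}_a(\rho^a_{jl}/L)$. Hence $\Sigma\approx I$, and Assumption 2 holds.

Take $(V,\Sigma)$ as the latent data. The matrix $\Sigma$ is independent of $U$. Given $U$ and $\Sigma$, the density of $V$ with respect to Haar measure is proportional to
$$\exp\Big(-\frac n2\sum_b(V^\top U\Sigma\mathbf e_b)^\top D_b(V^\top U\Sigma\mathbf e_b)\Big),$$
with a normalising constant that does not depend on $U$. Thus
$$\ell_{ja}=-V[D_1x_1,\dots,D_dx_d]\,\Sigma\mathbf e_a.$$
The norm of the bracketed matrix has bounded moments, and $\mathbb E\|\Sigma-I\|^2\to0$. Since $h_j^a[j]=VD_aV^\top$, it follows that $\max_a\mathbb E\|\ell_{ja}+h_j^a[j]u_a\|\to0$. Lemma 5 applies for every $\varepsilon$. ∎

## C Proof of Theorem 3

Assumption 1 is clear. We verify Assumption 2 and (9) for one source, and drop the index $j$.

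We use the following standard facts about convex polynomial potentials [Johansson, 1998; Anderson et al., 2010, Section 2.6]. The spectral law of $Z$ converges to a law $\pi$ on an interval $[y_-,y_+]$. Its density is $\sqrt{(y_+-y)(y-y_-)}$ times a positive polynomial. The extreme eigenvalues converge to $y_\pm$, and $\|Z\|$ has bounded moments. Finally, $S(y)=\int(y-z)^{-1}\pi(dz)$ satisfies
$$S(\Phi'-S)=T,\qquad T(y)=\int\frac{\Phi'(y)-\Phi'(z)}{y-z}\,\pi(dz).$$

**Spectral measures.** By (F), $U^\top Z^mU\approx\pi(z^m)I$. Expanding powers of $Y$ gives $U^\top f(Y)U\approx\mathrm{diag}_a\,\pi_{\Lambda_{aa}}(f)$ for polynomial $f$, and hence for continuous $f$. Here $\pi_\lambda$ is the law on $[y_-,\infty)$ with Cauchy transform $S/(1-\lambda S)$. Define the polynomial
$$H_\lambda=1-\lambda\Phi'+\lambda^2T=(1-\lambda S)\big(1-\lambda(\Phi'-S)\big).$$
We have $H_\lambda S/(1-\lambda S)=S-\lambda T$. So the Cauchy transforms of $H_\lambda\pi_\lambda$ and $\pi$ differ by a polynomial. Both vanish at infinity, and hence
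$$H_\lambda\,\pi_\lambda=\pi.\tag{11}$$

On $[y_-,y_+)$ we have $H_\lambda=|1-\lambda S(y+i0)|^2>0$, so $\pi_\lambda$ has no atom there. It has none at $y_+$ either, because $S(y_+)-S(y_++\iota)\asymp\sqrt\iota$. Any mass above $y_+$ lies where $H_\lambda=0$.

**Profiles.** Let $y(x)\in[y_-,y_+]$ be the upper $x$-quantile of $\pi$. Suppose that $k\ge d$ and $k/n\to x$. By interlacing, the projection onto the top $k$ eigenvectors agrees with $\mathbf 1(Y>y(x))$ outside an arbitrarily small spectral window around $y(x)$. By Dini's theorem, the $\pi_\lambda$-mass of this window is small uniformly in $\lambda\in[0,\bar\lambda]$. The formula for $U^\top f(Y)U$ therefore remains valid with such projections inserted.

Let $P$ project onto the retained eigenvectors and put $P^\perp=I-P$. By (F), the random bands in the range of $P^\perp$ share $U^\top P^\perp U$ in proportion to their dimensions. This proves (1).

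To describe the profile, put $\bar h=(1-\kappa)/\pi_\lambda([y_-,y(\kappa)])$ when $\kappa<1$. On $[0,1]$ define $\bar H(0)=0$, $\bar H(x)=H_\lambda(y(x))$ for $0<x\le\kappa$, and $\bar H(x)=\bar h$ for $x>\kappa$. Let $\bar\nu$ have density $1/\bar H$ on $(0,1]$ and an atom of mass $\pi_\lambda((y_+,\infty))$ at zero.

By (11), $\rho_l=L\bar\nu(I_l)$, where $I_l$ is the $l$-th interval of length $1/L$. Hence $\rho_l\ge\delta_0$, where $1/\delta_0$ is the maximum of $H_\lambda(y)$ over $\lambda\in[0,\bar\lambda]$ and $y\in[y_-,y_+]$. This proves Assumption 2.

**Scores.** Write $u=u_a$ and $\lambda=\Lambda_{aa}$. The score is $\ell=\lambda\Phi'(Z)u$. From $Y^m-Z^m=\sum_iY^iU\Lambda U^\top Z^{m-1-i}$ we get $(\Phi'(Y)-\Phi'(Z))u\approx\lambda T(Y)u$. Therefore
$$\ell\approx u-H_\lambda(Y)u.$$
All approximations in this step are uniform in $a$, and hold in $L^1$ by the moment bounds on $\|Z\|$.

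The vector $PH_\lambda(Y)u$ is a function of $(\mathcal D,U)$. If $\kappa=1$, the remaining part is negligible. Otherwise put $r=P^\perp(H_\lambda(Y)-\bar h)u$.

Given $(\mathcal D,U)$, the law of $Y$ is invariant under rotations that fix the ranges of $P$ and $U$ pointwise. So $\mathbb E[r\mid\mathcal D,U]$ lies in the range of $P^\perp U$. By (11) and the choice of $\bar h$, we have $U^\top r\approx0$. Also $U^\top P^\perp U\succeq((1-\kappa)\delta_0-o(1))I$. The projection of $r$ onto the range of $P^\perp U$ therefore tends to zero, and so does $\mathbb E[r\mid\mathcal D,U]$.

It follows that the left side of (9) is at most $o(1)$ plus the supremum over $\lambda$ of
$$\Big(\sum_l\int_{I_l}(\bar H-1/\rho_l)^2\,d\bar\nu\Big)^{1/2}.$$
Here $1/\rho_l$ is the $\bar\nu$-mean of $\bar H$ on $I_l$. The intervals containing $0$ or $\kappa$ each contribute at most $\int_{I_l}\bar H^2d\bar\nu\le1/(\delta_0L)$. On the others, the oscillation of $\bar H$ tends to zero as $L\to\infty$, uniformly in $\lambda$. So (9) holds for large $L$, and Lemma 5 completes the proof. ∎

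**Dependence on signal strength.** For $0<x<1$, the function
$$\lambda\mapsto\pi_\lambda((y(x),\infty))=1-\int_{y_-}^{y(x)}H_\lambda^{-1}\,d\pi\tag{12}$$
is real analytic on $[0,\infty)$, equals $x$ at zero, and tends to one. It is nondecreasing, being the limit of the derivatives of the convex functions $\lambda\mapsto\mathrm{tr}(Z+\lambda uu^\top-y(x))_+$. Hence it is strictly increasing. If $\kappa>0$ and $\lambda$ is bounded away from zero, taking $x=\min(\kappa,1/2)$ shows that $\mu(|\rho-1|)$ is bounded away from zero for all large $L$.

## D Proof of Theorem 4

Fix a profile $t_0$ with $q(t_0)>0$ and at least three informative sources. Compute $A$ and $e$ from $t_0$. Choose an interval $\mathcal I\subset(0,\infty)$ around $s^*$ on which $e'<0$. Choose $0<\gamma\le e(s^*/2)/3$ with $[-\gamma,\gamma]\subset e(\mathcal I)$, and put
$$\Pi=(1-|A|/\gamma)_+\in\mathcal A.$$

On every $\mathcal H_t$, the compression of $A$ to $\Omega^\perp$ is at least $3\gamma$, by Lemma 2(a). The spectral subspace of $A$ below $3\gamma$ thus has dimension at most one. Hence $\Pi_t=r(t)\zeta_t\zeta_t^\top$, where $\zeta_t$ is a unit eigenvector whenever $r(t)>0$.

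By Lemma 4, with probability at least $1-e^{-cn}$ the compression of $A_n$ to $U^\perp$ is at least $2\gamma$. On this event, any $v$ in the range of $\Pi_n$ satisfies
$$2\gamma\|(I-UU^\top)v\|\le\|A_n(I-UU^\top)v\|\le\gamma\|v\|+\|A\|\,\|U^\top v\|.$$
Therefore
$$\|U^\top v\|\ge c_0\|v\|,\qquad c_0=\gamma/(2\gamma+\|A\|).\tag{13}$$
The same argument applies in $\mathcal H_t$, so we may choose the sign of $\zeta_t$ to make $\beta=\langle\zeta_t,\Omega\rangle\ge c_0$.

For $b\in\mathcal A$, put $\hat b(t)=r(t)^2\langle\zeta_t,b_t\zeta_t\rangle$, with $\hat b(t)=0$ if $r(t)=0$. Then $(\Pi b\Pi)_t=\hat b(t)\zeta_t\zeta_t^\top$.

**Lemma 6.** *As $t\to t_0$, $\|\zeta_t-\xi_t\|\to0$. There is an open neighbourhood $\mathcal W$ of $t_0$ such that every continuous function supported in $\mathcal W$ is a uniform limit on $\Delta$ of functions $\hat b$.*

*Proof.* Suppose that $r(t)>0$, and write $\zeta=\zeta_t$. Its eigenvalue equals $e(s)$ for a unique $s\in\mathcal I$. Pairing the second identity of (8) with $\zeta$ gives $\theta=0$. The eigenvalue is simple, so $\zeta=\beta v$. Define
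$$y_j=g(h_j[j]+\tau_j)\zeta,\qquad\beta_j=\beta(1-g/m_j).$$
By (8),
$$\zeta-y_j=\beta_j\Omega+\beta v_j,\qquad y_j=(\beta-\beta_j)\Omega+\beta\sum_{i\ne j}v_i,$$
and $\beta-\beta_j>0$. Orthogonality of the $\mathcal F_j$, the equation $\theta=0$, and (6) give respectively
$$\langle\zeta-y_i,\zeta-y_j\rangle=\beta_i\beta_j,\qquad\sum_j\beta_j=\beta,\qquad\langle y_j,f[j]y_j\rangle=(\beta-\beta_j)^2\nu_j(f),\tag{14}$$
for $i\ne j$ and $\mu(f)=0$.

For $t$ near $t_0$ we have $q(t)>0$. The vector $\xi_t$ is annihilated by the element (4) built from $t$, and this element tends to $A$ in norm. So $\|A\xi_t\|\to0$. By the spectral gap, $r(t)\to1$, $s\to s^*$ and $\|\zeta_t-\xi_t\|\to0$. At $t=t_0$ we have $1-g/m_j=1-\tau_j/s^*$, which is positive for every informative source. Hence there is a neighbourhood $\mathcal W$ on which $r>0$ and at least three $\beta_j$ are nonzero.

We claim that if $t\in\mathcal W$, $t'\in\Delta$, and $\hat b(t)=\hat b(t')$ for all $b$, then $t=t'$. Taking $b=I$ and $b=A$ shows that $r$ and $s$ agree at $t$ and $t'$. The inner products in (14) are quadratic forms in $\zeta$ given by elements of $\mathcal A$, so they agree too.

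Since three $\beta_j$ are nonzero, the products $\beta_i\beta_j$ with $i\ne j$ determine the vector $(\beta_j)$ up to a global sign. That sign is fixed by $\sum_j\beta_j=\beta>0$. The last identity in (14) then determines $\nu_j(f)$ for all $f$ with $\mu(f)=0$, and hence determines $\rho_j$. This proves the claim.

The functions $\hat b$ form an algebra, since $\hat b\,\hat b'=\widehat{b\Pi^2b'}$. They are continuous. Indeed,
$$\hat b(t)=\varphi_t(\Pi b\Pi)\,\varphi_t(\Pi^2)/\varphi_t(\Pi)^2$$
where $\varphi_t(\Pi)>0$, and $|\hat b(t)|\le c_0^{-4}\|b\|\varphi_t(\Pi)^2$ everywhere.

This algebra vanishes at no point of $\mathcal W$, and separates each point of $\mathcal W$ from every other point of $\Delta$. A function supported in $\mathcal W$ can therefore be matched by some $\hat b$ at any two points. The two-point form of the Stone–Weierstrass theorem finishes the proof. ∎

*Proof of Theorem 4.*

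**The method.** The set $\{t:\omega(t)q(t)\ge\varepsilon\}$ is compact, and Lemma 6 applies at each of its points. Cover it by finitely many neighbourhoods $\mathcal W_1,\dots,\mathcal W_K$, with associated $\Pi_i$ and $\zeta^i_t$. Take them so small that on $\mathcal W_i$ we have $q>0$ and
$$\omega(t)\,\|\zeta^i_t\zeta_t^{i\top}-\xi_t\xi_t^\top\|\le\varepsilon.$$

Let $(\psi_i)$ be a subordinate partition of unity on the compact set. By Lemma 6, choose $b_i$ with $\hat b_i$ within $\varepsilon/K$ of $\psi_i\cdot(\omega q-\varepsilon)_+$. Symmetrising $b_i$ does not change $\hat b_i$, so take it symmetric. Then $x=\sum_i\Pi_ib_i\Pi_i$ satisfies
$$\|x_t-\omega(t)q(t)\,\xi_t\xi_t^\top\|\le3\varepsilon\qquad\text{for all }t\in\Delta,\tag{15}$$
where the second term is zero if $q(t)=0$.

Fix a symmetric polynomial $p$ within $\varepsilon$ of $x$ in $\mathcal A$. The method outputs the eigenvectors of $p_n$ with eigenvalue above $5\varepsilon$, each scaled by the square root of its eigenvalue.

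**Passing to finite $n$.** Let $\mathcal H=\bigoplus_a\mathcal H_{t_a}$, and let $b_\infty$ denote the value of $b\in\mathcal A$ on $\mathcal H$. Let $U_\infty$ map $\mathbf e_a$ to the vector $\Omega$ of the $a$-th summand. Lemma 3 says that $U^\top b_nU\approx U_\infty^\top b_\infty U_\infty$.

Let $\Theta_i$ be diagonal, with $a$-th entry $\langle\zeta^i,b_i\zeta^i\rangle/\langle\zeta^i,\Omega\rangle^2$ evaluated at $t_a$, or zero if $\Pi_i$ vanishes at $t_a$. These entries are uniformly bounded, and
$$(\Pi_ib_i\Pi_i)_\infty=\Pi_{i,\infty}U_\infty\Theta_iU_\infty^\top\Pi_{i,\infty}.$$
By Lemma 3, the matrix
$$X=(\Pi_ib_i\Pi_i)_n-\Pi_{i,n}U\Theta_iU^\top\Pi_{i,n}$$
therefore satisfies $U^\top XU\approx0$. It is symmetric and supported on the range of $\Pi_{i,n}$. By (13), $\|X\|\le c_0^{-2}\|U^\top XU\|$, so $X\approx0$.

Put $\Gamma=[U,\Pi_{1,n}U,\dots,\Pi_{K,n}U]$, and define $\Gamma_\infty$ likewise. Lemma 3 gives $\Gamma^\top\Gamma\approx\Gamma_\infty^\top\Gamma_\infty$, and so their square roots are also close. By polar decomposition, there is an isometry $J$ from the range of $\Gamma_\infty$ into $\mathbb R^n$ with $\Gamma\approx J\Gamma_\infty$. Since $d=o(n)$, we can extend $J$ isometrically to include the vectors $\xi_{t_a}$. We conclude that $U\approx JU_\infty$ and $x_n\approx Jx_\infty J^\top$.

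For $q_a>0$, put $\hat u_a=J\xi_{t_a}$, with $\xi_{t_a}$ in the $a$-th summand. These vectors are orthonormal, and the matrix $(\hat u_a^\top u_b)$ is $\approx(\sqrt{q_a}\,\mathbf 1_{a=b})$. Let
$$M=\sum_a\omega(t_a)q_a\hat u_a\hat u_a^\top.$$
Then $\|p_n-M\|\le4\varepsilon+o(1)$ by (15), and
$$\frac1d\|M-G\|_F^2=\frac1d\sum_a\Big[w_a^2(1-q_a^2)+q_a^2(w_a-\omega(t_a))^2\Big]+o(1),$$
both in probability.

**Dimension and risk.** The matrix $M$ is positive semidefinite with rank at most $d$. With probability tending to one, $p_n$ therefore has at most $d$ eigenvalues above $5\varepsilon$ and none below $-5\varepsilon$. In that case
$$\|\mathrm{PIP}(\hat E)-M\|_F\le10\varepsilon\sqrt{2d}.$$

It remains to take expectations. Outside an event of exponentially small probability, (13) gives $\mathrm{rank}\,x_n\le Kd$. The output then has at most $Kd$ dimensions, and its normalised loss is bounded. On the exceptional event the loss is $O(n)$. Hence the risk is within $C\varepsilon+o(1)$ of the stated value for $\varepsilon\le1$, where $C$ depends only on $\bar w$ and $\max\omega$. Rescaling $\varepsilon$ by this fixed constant completes the proof. ∎

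*Proof of Corollary 1.* Let $\omega_0(t)$ be the smaller of $1$ and the third largest of the numbers $\mu(|\rho_j-1|)/\delta$. It is continuous, equals one on $\Delta_3$, and vanishes when fewer than three sources are informative. For (i), take $\omega=\omega_0$.

For (ii), (12) shows that $\rho^a_{11}$ is a known, continuous, strictly increasing function of $\lambda_a/\sigma$, with range $[1,L)$. Let $\Psi$ be its inverse, extended by zero below one. Since $\rho_{11}\le L-\delta$ on $\Delta$, the function $\omega=\omega_0\Psi(\rho_{11})^{2\alpha}$ is continuous and bounded. Theorem 4 with this $\omega$ estimates $\sigma^{-2\alpha}G$ optimally up to $\varepsilon$.

Let $\hat\sigma$ be the absolute value of the $(n/L)$-th eigenvalue of $Y_1$, read from source 1, divided by the upper $1/L$-quantile of the semicircle law. Then $\hat\sigma\to\sigma$ in every $L^p$. Multiply the output by $\hat\sigma^\alpha$. ∎

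## E Proof of Proposition 1

The law of $(E_1,E_2)$ is rotation invariant, so it is determined by the law of $E_1^\top E_2$. The latter is symmetric in $b_1$ and $b_2$. Both parameter pairs therefore produce the same distribution of data.

Given the data, the constraints $u^\top E_j=b_j$ determine the projection $z$ of $u$ onto the span of the sources. The rest of $u$ is isotropic in the orthogonal complement. So the posterior mean of $uu^\top$ is $zz^\top$, up to $O(n^{-1/2})$ in Frobenius norm. Since $E_1^\top E_2\to b_1b_2$,
$$z\approx\frac1{1+s_1+s_2}\sum_j\frac{b_j}{1-b_j^2}E_j,\qquad s_j=\frac{b_j^2}{1-b_j^2}.$$
The Bayes risk tends to $1-q^2$ with $q=(s_1+s_2)/(1+s_1+s_2)$, which is the large-$L$ limit of $R^*$.

Swapping $b_1$ and $b_2$ swaps two distinct positive coefficients. This gives a vector $z'$ for which $\|zz^\top-z'z'^\top\|_F$ has a positive limit. The excess risk of a method is its mean squared distance from the posterior mean. The two excess risks therefore sum to at least $\frac12\mathbb E\|zz^\top-z'z'^\top\|_F^2-o(1)$. ∎

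## References

- G. Anderson, A. Guionnet and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.
- T. Baharav, P. Nicol, R. Irizarry and R. Ma. Stacked SVD or SVD stacked? A random matrix theory perspective on data integration. arXiv:2507.22170, 2025.
- J. Barbier, F. Camilli, Y. Xu and M. Mondelli. Information limits and Thouless–Anderson–Palmer equations for spiked matrix models with structured noise. *Phys. Rev. Research*, 2025.
- D. Bollegala. Learning meta word embeddings by unsupervised weighted concatenation of source embeddings. arXiv:2204.12386, 2022.
- M. Bożejko, M. Leinert and R. Speicher. Convolution and limit theorems for conditionally free random variables. *Pacific J. Math.*, 1996.
- G. Cébron and N. Gilliers. Asymptotic cyclic-conditional freeness of random matrices. arXiv:2207.06249, 2022.
- J. Coates and D. Bollegala. Frustratingly easy meta-embedding. *NAACL*, 2018.
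- B. Collins and C. Male. The strong asymptotic freeness of Haar and deterministic matrices. *Ann. Sci. Éc. Norm. Supér.*, 2014.
- H. Du, H. Hu and S. Lepsveridze. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364, 2026.
- R. Dudeja, S. Liu and J. Ma. Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. arXiv:2405.18081, 2024.
- J. Fan, D. Wang, K. Wang and Z. Zhu. Distributed estimation of principal eigenspaces. *Ann. Statist.*, 2019.
- D. Fu, M. Chen, F. Sala, S. Hooper, K. Fatahalian and C. Ré. Fast and three-rious: Speeding up weak supervision with triplet methods. *ICML*, 2020.
- K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.*, 1998.
- F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 1999.
- Y. Lu and D. Foster. Optimal weighting of multi-view data with low dimensional hidden states. arXiv:1209.5477, 2012.
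- M. Opper and O. Winther. Expectation consistent approximate inference. *JMLR*, 2005.
- H. Schultz. Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. *Probab. Theory Relat. Fields*, 2005.
- V. Tresp. A Bayesian committee machine. *Neural Computation*, 2000.
- X. Yang, S. Sen and Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894, 2026.
- W. Yin and H. Schütze. Learning word meta-embeddings. *ACL*, 2016.
- Z. Yin and Y. Shen. On the dimensionality of word embedding. *NeurIPS*, 2018.
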